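# What Generative Activations Cannot Fix: An Exact Risk Floor for Asynchronous Split Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous Split Federated Learning (SFL), fast clients shape the model more than stragglers do. A recent remedy lets the server generate the activations it is missing. We determine how far any such remedy can go. We consider networks with a fully connected first layer trained by SGD, with fresh samples, bounded gradient second moments and vanishing, non-summable learning rates. The server may choose its model by any rule, provided it returns gradients through that model. We prove that the long-run average cross-entropy is at least an explicit floor, which does not depend on the generator, the depth, the width or the cut layer. Under bounded staleness and further regularity of the schedule, a linear client-side model with an unrestricted server attains the floor to any accuracy. For isotropic Gaussian-mixture data, the floor exceeds the Bayes risk exactly when one matrix has a positive eigenvalue. If the stragglers see such data attenuated by a factor $1-\epsilon$, the bias is at least of order $\epsilon^2$, and no server removes more than $O(\epsilon^4)$ of it. In a label-skew example without logit adjustment, a perfect generator even damages the features, while training without generation preserves them.

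## Introduction

Split Federated Learning (SFL) (Thapa et al. 2022) cuts a network in two. Clients run the early layers and upload activations. The server runs the remaining layers, which we call the *head*, and returns gradients. When SFL is run asynchronously, fast clients supply most of the updates, and the model leans toward their data.

GAS (Yang and Liu 2025) counters this on the server. It fits a Gaussian to the activations of each label and trains the head on real and generated activations together. Its analysis bounds the two sides of the model separately. The server-side bound has a residual term $\kappa_1^2$ for the straggler bias, which generation is meant to shrink. The client-side bound vanishes as the learning rate decays. This suggests that a good enough generator would remove the bias.

However, the two sides are coupled. A generated activation has no input behind it, so it gives the client-side layers no gradient. These layers keep following the fast clients, and they do so through the head that the server is trying to correct. The basic question is therefore open: *with the best possible generator, how much of the bias can the server remove?*

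A scalar example shows the obstacle. Take the network $x\mapsto wux$ with squared loss, where the clients hold $u$. Suppose the fast clients prefer the gain $b>0$, and the server enforces the correct gain $a>b$ by setting $w=a/u$. To first order, each client step lowers $u^2$ by $2\eta a(a-b)$. The server can respond by raising $w$, but $u^2$ cannot fall below zero. We show that the same accounting holds for the first-layer Gram matrix of a general network, and that it survives asynchronous averaging. Our contributions are as follows:

- **A floor for every server.** Under the assumptions summarized in the abstract, we give a finite-time lower bound on the average risk. It covers arbitrary server rules, local steps and delays, and it needs no convexity or smoothness (Theorem 1).
- **A matching converse.** On regular schedules, the limiting bound is the exact optimum over architectures and server rules (Theorem 2).
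- **A test for unavoidable bias.** For isotropic Gaussian mixtures, and for affine predictors, one eigenvalue decides whether the floor exceeds the optimal risk (Theorem 3).
- **Consequences for GAS.** In Gaussian models we show when label skew leaves a bias (Theorem 4), that feature skew can leave almost all of it (Theorem 5), and that generation can be worse than no generation (Theorem 6). Under pure label skew with logit adjustment and unrestricted predictors, the floor is the Bayes risk.

## Related Works

### Split Federated Learning and Generated Features

Han et al. (2024) give convergence upper bounds for SFL on heterogeneous data. Unequal client work is known to change the objective of federated training (Wang et al. 2020). CoASFL (Cheng et al. 2026) addresses this in asynchronous SFL by selecting activations and reweighting the aggregation. GAS instead generates activations during training, and it returns gradients of a logit-adjusted loss (Menon et al. 2021). CCVR (Luo et al. 2021) uses Gaussian features to refit the classifier after training. Generated features are also used in continual learning (Liu et al. 2020), where Nguyen et al. (2026) bound the bias of replay by the error of the generator. Our floor remains when that error is zero. Kumar et al. (2022) show that fine-tuning can distort features, in a setting where both sides minimize the same loss.

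### Conservation Laws and Regret of Gradient Descent

The one-step identity that we use is not new. It underlies the balancedness laws of Du, Hu, and Lee (2018). Boix-Adsera et al. (2025) express a layer's Gram matrix, at a critical point with weight decay, through the same product of input gradients and inputs. In online learning, Ahunbay (2024) and Cai et al. (2025) show that gradient descent has small regret against gradient-field and proximal deviations, including symmetric linear ones. Our Lemma 1 is an asynchronous inequality of this kind. Bounding average cost with a storage function goes back to Willems (1972) and Angeli, Amrit, and Rawlings (2012). Randomized stationary policies are standard in queueing control (Neely 2010).

We turn these ideas into a constraint on the *predictor*, which the server cannot evade by reparametrization, and we show that the resulting risk bound is exact. We know of no earlier lower bound that covers every rule for training the head.

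## Proposed Framework

### Preliminaries

There are $K$ clients and $M\ge2$ labels, and inputs lie in $\mathbb R^d$. Client $k$ has a joint density $q_k(x,y)$ with finite moments of all orders, and label distribution $P_k$. The target distribution is $p=\sum_k\rho_kq_k$, with data shares $\rho_k>0$. Every label has positive probability under $p$.

For a score vector $s\in\mathbb R^M$, let $\ell(s,y)=\log\sum_{y'}e^{s_{y'}}-s_y$. The loss $\ell_k$ whose gradient is returned to client $k$ is either the *plain* loss $\ell$ or the *logit-adjusted* loss $\ell(s+\log P_k,y)$. For a predictor $f:\mathbb R^d\to\mathbb R^M$, define

$$R(f)=\mathbb E_p\,\ell(f(x),y),\qquad L_k(f)=\mathbb E_{q_k}\ell_k(f(x),y).$$

Let $\mathcal F_{\rm all}$ be the class of locally Lipschitz predictors with polynomially bounded Jacobian. It contains the usual networks of every depth and width. Let $\mathcal F_{\rm aff}$ be the class of affine predictors. We fix a class $\mathcal F\subseteq\mathcal F_{\rm all}$, which is $\mathcal F_{\rm all}$ unless stated otherwise, and put $R^*=\inf_{\mathcal F}R$. We write $\operatorname{sym}A=(A+A^\top)/2$, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

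### Overall Structure

Training consists of the following operations.

- **Jobs.** In job $j$, a client downloads the global client-side model $\mathbf w_c^{s_j}$, makes $E$ local steps and uploads the result.
- **Steps.** Steps are numbered in the order in which the server answers them. Step $n$ belongs to job $j(n)$ and client $k_n$, and has learning rate $\eta_n>0$. The server picks a head $g_n$. Composing it with the client's current model gives the predictor $f_n$. The server returns the minibatch gradient of $\ell_{k_n}$ through $g_n$, and the client takes an SGD step.
- **Aggregation.** The $t$-th model buffer $\mathcal J_t$ holds $Q_c$ jobs with $s_j<t$. The model $\mathbf w_c^t$ is the average of their results, with weights $\alpha_j\ge0$ that sum to one. Each job belongs to one buffer.
- **Choice of the head.** The rule is arbitrary and may be randomized. The server may cache or generate activations, and it may even know all the distributions and all client-side weights.

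### Influence Weights and the Risk Floor

The weight of job $j$ in $\mathbf w_c^t$ is given by $\omega_{0,j}=0$ and

$$\omega_{t,j}=\alpha_j\mathbf 1\{j\in\mathcal J_t\}+\sum_{i\in\mathcal J_t}\alpha_i\,\omega_{s_i,j}. \tag{1}$$

The effective training time, the step weights and the client influences are

$$\Gamma_t=\sum_n\omega_{t,j(n)}\eta_n,\qquad a_{t,n}=\frac{\omega_{t,j(n)}\eta_n}{\Gamma_t},\qquad \pi^t_k=\sum_{n:\,k_n=k}a_{t,n}.$$

A straggler is a client whose influence is below its data share. We measure performance by $\bar R_t=\sum_na_{t,n}\,\mathbb ER(f_n)$.

The central object is the symmetric $d\times d$ matrix

$$V_k(f)=\operatorname{sym}\mathbb E_{q_k}\big[\nabla_x\ell_k(f(x),y)\,x^\top\big]. \tag{2}$$

It depends on the function $f$, not on the weights that represent it. For a probability vector $\pi$, write $V_\pi=\sum_k\pi_kV_k$ and $q_\pi=\sum_k\pi_kq_k$. The *risk floor* is

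$$R_{\rm floor}(\pi)=\sup_{\Lambda\succeq0}\sum_k\pi_kH_k(\Lambda),\qquad H_k(\Lambda)=\inf_{f\in\mathcal F}\big\{R(f)+\langle\Lambda,V_k(f)\rangle\big\}. \tag{3}$$

This is a concave maximization, and the choice $\Lambda=0$ gives $R^*$.

## Theoretical Analysis

We use four assumptions.

**Assumption 1** (Linear First Layer). *The network acts on each example separately and reads $x$ only through $Ux$. The matrix $U$ is part of the client-side model and has a deterministic initial value $U^0$. Every $f_n$ lies in $\mathcal F$. For almost every $x$, the gradient $\delta$ that backpropagation delivers at $Ux$ satisfies $U^\top\delta=\nabla_x\ell_k(f_n(x),y)$.*

Everything after $Ux$, including a bias, is arbitrary. The last condition is the chain rule. It holds for differentiable networks, and also with ReLU and max pooling, for which backpropagation returns the true derivative almost everywhere (Bolte and Pauwels 2020).

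**Assumption 2** (Fresh Minibatches). *The jobs, their order, the aggregation weights and the learning rates are fixed in advance. The minibatch of step $n$ consists of $B$ independent draws from $q_{k_n}$, independent of the past and of $g_n$.*

**Assumption 3** (Bounded Second Moment). *The minibatch gradient $G_n$ with respect to $U$ satisfies $\mathbb E\|G_n\|_F^2\le\bar G^2$, and $\mathbb ER(f_n)<\infty$.*

**Assumption 4** (Long-Run Schedule). *We have $\eta_n\to0$, $\Gamma_t\to\infty$ and $\pi^t\to\pi$, with every $\pi_k>0$.*

Let $S^0=U^{0\top}U^0$ and $\bar\eta_t=\sum_na_{t,n}\eta_n$. The first layer has a finite budget, in the following sense.

**Lemma 1.** *Under Assumptions 1–3, for every $t\ge1$,*

$$\sum_na_{t,n}\,\mathbb EV_{k_n}(f_n)\preceq\frac{S^0}{2\Gamma_t}+\frac12\sum_na_{t,n}\eta_n\,\mathbb E[G_n^\top G_n]. \tag{4}$$

Technical Appendix A contains the proof. Pricing this constraint with a matrix $\Lambda$ gives the lower bound.

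**Theorem 1.** *Under Assumptions 1–3, for every server rule, every $t\ge1$ and every $\Lambda\succeq0$,*

$$\bar R_t\ge\sum_k\pi_k^tH_k(\Lambda)-\frac{\langle\Lambda,S^0\rangle}{2\Gamma_t}-\frac{\|\Lambda\|_{\rm op}\bar G^2\bar\eta_t}{2}, \tag{5}$$

*where terms with $\pi_k^t=0$ are omitted. If Assumption 4 also holds, then*

$$\limsup_{n\to\infty}\mathbb ER(f_n)\ge\liminf_{t\to\infty}\bar R_t\ge R_{\rm floor}(\pi).$$

The proof is in Technical Appendix B. The second term of (5) lets the server stay below the floor for a limited effective time, set by the initialization. The third term vanishes with the learning rate. A decaying learning rate therefore exposes the floor rather than removing it.

For the converse, call a schedule *regular* if it satisfies Assumption 4 and there are constants $\tau\in\mathbb N$, $\beta,c_1,c_2>0$ and $\zeta\in(0,1)$ such that, in every buffer $\mathcal J_t$:

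- all jobs have $t-s_j\le\tau$;
- the jobs with $s_j=t-1$ have total weight at least $\beta$;
- all learning rates lie in $[c_1t^{-\zeta},c_2t^{-\zeta}]$.

The exponent $\zeta=1/2$ is the decay proposed for GAS.

**Theorem 2.** *Let $\mathcal F=\mathcal F_{\rm all}$ and let the schedule be regular. Under logit adjustment, suppose that some client has at least two labels. For every $\varepsilon>0$, there are $u>0$ and a server rule, built from knowledge of the distributions, with the following property. For the client-side model $x\mapsto Ux$ with $U^0=uI$, Assumptions 1–3 hold and*

$$\limsup_{t\to\infty}\bar R_t\le R_{\rm floor}(\pi)+\varepsilon.$$

*Hence $R_{\rm floor}(\pi)$ is the infimum of the long-run average risk over all architectures, cut layers, initializations and server rules that satisfy Assumptions 1–3.*

The proof is in Technical Appendix C. In particular, when the head is unrestricted, no cut is better in the long run than the shallowest one. The next theorem decides when the floor is above the optimal risk.

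**Theorem 3.** *Suppose that either*

1. *$\mathcal F=\mathcal F_{\rm all}$ and every $q_k(\cdot,y)$ is a finite nonnegative combination of isotropic Gaussian densities, or*
2. *$\mathcal F=\mathcal F_{\rm aff}$ and $p$ is positive everywhere.*

*Let $f^*$ minimize $R$ over $\mathcal F$. Then $R_{\rm floor}(\pi)>R^*$ if and only if $V_\pi(f^*)$ has a positive eigenvalue.*

The proof is in Technical Appendix D. The first case includes any finite dataset to which isotropic Gaussian noise is added.

For linear networks, Lemma 1 also identifies where a convergent run can end.

**Corollary 1.** *Let $M=2$ and $\mathcal F=\mathcal F_{\rm aff}$, and let Assumptions 1–4 hold. Write the difference of the two scores of $f_n$ as $v_n^\top x+b_n$. Suppose $(v_n,b_n)$ converges in $L^1$ to a deterministic $(v,b)$ with $v\ne0$. Then, for some $\lambda\ge0$, the vector $v$ minimizes $\sum_k\pi_kL_k(\cdot,b)+\frac\lambda2\|\cdot\|^2$.*

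So, apart from the intercept, the lasting effect of any generator in this setting is a ridge penalty on the *straggler-biased* objective.

## Case Studies

This section evaluates the floor analytically in three settings. For the plain loss, let $f_\pi(x)=(\log q_\pi(x,y))_y$. This is the predictor that training aims at when no correction is made.

### Label Skew

Let $q_k(x,y)=P_k(y)\varphi_y(x)$, and suppose the target labels are balanced. Put $P_\pi=\sum_k\pi_kP_k$.

**Theorem 4.**

**(a)** *Use the plain loss, and let $\varphi_y=\mathcal N(m_y,I)$ with linearly independent means. Then $R_{\rm floor}(\pi)>R^*$ whenever $P_\pi$ is not uniform.*

**(b)** *Use logit adjustment, and suppose $(\log\varphi_y)_y\in\mathcal F_{\rm all}$. Then $R_{\rm floor}(\pi)=R^*$ for every $\pi$.*

**(c)** *Use logit adjustment and $\mathcal F=\mathcal F_{\rm aff}$. There are two Gaussian classes in $\mathbb R^2$ and two clients with equal data shares such that $R_{\rm floor}(\pi)>R^*$ whenever $\pi_1\ne\pi_2$.*

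The proof is in Technical Appendix E. Parts (a) and (b) separate the two ingredients of GAS. Generation alone cannot reach the Bayes risk, and it is logit adjustment that removes the obstacle. Part (c) shows that the obstacle can return when the model is misspecified. With a linear client-side model, the activations in that example are exactly Gaussian, so the form of the generator is not at fault.

### Stragglers with Weaker Sensors

Let $q$ be a joint density in which every class has positive probability and is a finite mixture of isotropic Gaussians. Suppose the posterior $q(\cdot\mid x)$ is not constant. Client $k$ observes $((I-\epsilon D_k)x,y)$, where $(x,y)\sim q$ and $D_k$ is a fixed matrix. Put $D=\sum_k(\rho_k-\pi_k)D_k$.

**Theorem 5.** *Use the plain loss, fix $\pi$, and suppose $D$ is symmetric and positive definite. There are $c,C>0$ such that, for all small $\epsilon>0$,*

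$$R(f_\pi)-R^*\ge c\,\epsilon^2\qquad\text{and}\qquad R(f_\pi)-C\epsilon^4\le R_{\rm floor}(\pi)\le R(f_\pi).$$

The proof is in Technical Appendix F. The hypothesis holds for a fast client with $D_1=0$ and a straggler with $D_2=I$, whose images have lower contrast. The best server then removes only an $O(\epsilon^2)$ *fraction* of the bias. If the labels are balanced, the logit-adjusted loss equals the plain loss, so it does not help.

### Effect on the Learned Features

One might hope to repair the bias by refitting the head after training. Generation during training can prevent this.

Take the data and loss of Theorem 4(a), with $P_\pi$ not uniform. The client-side model is $x\mapsto Ux$ with $U^0=uI$, and $U_n$ is its local value at step $n$. Heads are continuously differentiable and $\gamma$-Lipschitz, where $\gamma$ is the Lipschitz constant of the Bayes predictor $f^*(x)=(m_y^\top x-\|m_y\|^2/2)_y$. Let $R_{\rm refit}(U)$ be the infimum of $R(g\circ U)$ over these heads.

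Every job starts from the latest global model. In every buffer, the jobs of client $k$ have total weight $\pi_k>0$. The learning rate in buffer $t$ is $\eta_0t^{-\zeta}$, with $1/2<\zeta<1$.

**Theorem 6.** *In this setting $R_{\rm floor}(\pi)>R^*$, and the following hold under Assumption 2.*

**(a)** *With generation: suppose the server always keeps $R(f_n)\le R_{\rm refit}(U_n)+\xi$. Then, for every $u$,*

$$\liminf_{t\to\infty}\sum_na_{t,n}\,\mathbb ER_{\rm refit}(U_n)\ge R_{\rm floor}(\pi)-\xi.$$

**(b)** *Without generation: let the server use a head that is optimal for $q_\pi$, with $f_n=f_\pi$, as long as $U_n^\top U_n\succeq I$. For every $\varepsilon>0$ and all large $u$, with probability at least $1-\varepsilon$, this condition holds forever and $R_{\rm refit}(U_n)=R^*$ for all $n$.*

The proof is in Technical Appendix G. A perfect generator, used to train the head fully, corresponds to $\xi=0$. It leads the clients to weaken features that were sufficient at initialization. In this example, calibrating after training, as CCVR does, is strictly better than calibrating throughout.

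## Conclusion

We determined the best long-run risk that a server can reach in asynchronous SFL by any choice of its head, under Assumptions 1–3 and regular schedules. The limit comes from the first client-side layer, and a better generator does not lower it. When the floor exceeds the optimal risk, a method must change something else. It can change the influence weights or the returned loss, stop training the first layer, or keep generated activations out of the head that returns gradients.

**Limitations:** The results concern population cross-entropy, not classification error, and we report no experiments. They bound the networks used during training; a separately refitted head is covered only in Theorem 6. Momentum, adaptive optimizers and batch normalization are not covered. Theorem 2 uses an unrestricted server and a large initialization, so a particular architecture may have a higher limit. Convolutional first layers obey a version of the bound with fewer matrices $\Lambda$ (Technical Appendix H). Finally, by Theorem 4(b), our bound gives no obstruction under pure label skew with logit adjustment and unrestricted predictors.

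## Technical Appendix

### A. Proof of Lemma 1

Two facts follow from (1) by induction on $t$. First,

$$\sum_{j\in\mathcal J_r}\omega_{t,j}\le1\quad\text{for all }r,t. \tag{6}$$

Indeed, the sum is $0$ for $t<r$, is $1$ for $t=r$, and is a convex combination of earlier values for $t>r$. Second, for symmetric matrices $X^r$ and $Y_j$,

$$X^r\preceq\sum_{j\in\mathcal J_r}\alpha_j(X^{s_j}+Y_j)\ \text{ for all }1\le r\le t\quad\Longrightarrow\quad X^t\preceq X^0+\sum_j\omega_{t,j}Y_j. \tag{7}$$

The same holds with both inequalities reversed.

Let $U_n$ be the local first layer before step $n$. Its gradient is $G_n=\frac1B\sum_i\delta_ix_i^\top$. By Assumption 1, almost surely,

$$Z_n:=U_n^\top G_n=\frac1B\sum_i\nabla_x\ell_{k_n}(f_n(x_i),y_i)\,x_i^\top.$$

Assumption 3 makes $U_n$ square integrable, so $Z_n$ is integrable. By Assumption 2, $\mathbb E\operatorname{sym}Z_n=\mathbb EV_{k_n}(f_n)$. The step $U_n^+=U_n-\eta_nG_n$ satisfies

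$$U_n^{+\top}U_n^+=U_n^\top U_n-2\eta_n\operatorname{sym}Z_n+\eta_n^2G_n^\top G_n. \tag{8}$$

Let $\hat U_j$ be the result of job $j$. Put $U^t=\sum_{j\in\mathcal J_t}\alpha_j\hat U_j$ and $S^t=U^{t\top}U^t$. Then

$$S^t=\sum_{j\in\mathcal J_t}\alpha_j\hat U_j^\top\hat U_j-\sum_{j\in\mathcal J_t}\alpha_j(\hat U_j-U^t)^\top(\hat U_j-U^t). \tag{9}$$

The subtracted sum is positive semidefinite. Drop it, sum (8) over each job, and apply (7):

$$0\preceq S^t\preceq S^0+\Gamma_t\sum_na_{t,n}\big(-2\operatorname{sym}Z_n+\eta_nG_n^\top G_n\big).$$

Taking expectations and dividing by $2\Gamma_t$ gives (4). ∎

### B. Proofs of Theorem 1 and Corollary 1

By the definition of $H_k$,

$$R(f_n)\ge H_{k_n}(\Lambda)-\langle\Lambda,V_{k_n}(f_n)\rangle.$$

Take expectations and average with the weights $a_{t,n}$. Pair (4) with $\Lambda$, using $\langle\Lambda,G_n^\top G_n\rangle\le\|\Lambda\|_{\rm op}\|G_n\|_F^2$. This proves (5).

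Under Assumption 4, (6) gives $a_{t,n}\le\eta_n/\Gamma_t\to0$ for each fixed $n$. Hence $\bar\eta_t\to0$ and $\limsup_t\bar R_t\le\limsup_n\mathbb ER(f_n)$. For each $\Lambda$ with all $H_k(\Lambda)$ finite, let $t\to\infty$ in (5). The other $\Lambda$ contribute $-\infty$ to (3). Taking the supremum proves Theorem 1. ∎

For Corollary 1, note that $V_k(f)=\operatorname{sym}(v\,\nabla_vL_k(v,b)^\top)$, and that $\nabla_vL_k$ is bounded and continuous. So $\mathbb EV_k(f_n)$ converges to the value of $V_k$ at the limit. With $g=\sum_k\pi_k\nabla_vL_k(v,b)$, Lemma 1 gives $\operatorname{sym}(vg^\top)\preceq0$. If $g\neq0$, this matrix has the eigenvalue $\frac12(v^\top g+\|v\|\|g\|)$ unless $g$ is a negative multiple of $v$, and that eigenvalue is then positive. Therefore $g=-\lambda v$ for some $\lambda\ge0$. Convexity of each $L_k$ finishes the proof. ∎

### C. Proof of Theorem 2

We first find random predictors that nearly attain the floor and make the Gram matrix grow. We then show that the server can keep using them forever. Note that $R_{\rm floor}(\pi)\le R(0)=\log M$, because $V_k(0)=0$.

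**Lemma 2.** *Under the hypotheses of Theorem 2, for every $\varepsilon>0$ there are finitely supported distributions $\mu_k$ on $\mathcal F_{\rm all}$ with*

$$\sum_k\pi_k\mathbb E_{\mu_k}R<R_{\rm floor}(\pi)+\varepsilon,\qquad\sum_k\pi_k\mathbb E_{\mu_k}V_k\prec0.$$

*Proof.* The pairs $(r,V)=\sum_k\pi_k\mathbb E_{\mu_k}(R,V_k)$ form a convex set $\mathcal C$. Suppose it misses the open convex set $\{r<R_{\rm floor}+\varepsilon,\ V\prec0\}$. Separation gives $\lambda\ge0$ and $\Lambda\succeq0$, not both zero, with

$$\lambda r+\langle\Lambda,V\rangle\ge\lambda(R_{\rm floor}+\varepsilon)\quad\text{on }\mathcal C.$$

If $\lambda>0$, then $\sum_k\pi_kH_k(\Lambda/\lambda)\ge R_{\rm floor}+\varepsilon$, which contradicts (3). So $\lambda=0$ and $\Lambda\ne0$. Giving the zero predictor to all clients but one shows that $\langle\Lambda,V_k(f)\rangle\ge0$ for all $k$ and $f$.

By hypothesis, there are a client $k$ and constant predictors $b_0,b_1$ with $L_k(b_0)>L_k(b_1)$. For $s\in\mathbb R$, define

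$$f_s(x)=b_1+(b_0-b_1)\exp\big(-x^\top e^{s\Lambda}\Lambda e^{s\Lambda}x\big).$$

As $s\to-\infty$, $f_s\to b_0$. As $s\to+\infty$, $f_s\to b_1$ outside the null set $\ker\Lambda$. By bounded convergence, $L_k(f_s)$ tends to $L_k(b_0)$ and $L_k(b_1)$ at the two ends. Since $f_s=f_0\circ e^{s\Lambda}$, its derivative in $s$ is $\langle\Lambda,V_k(f_s)\rangle$. This must be negative for some $s$, a contradiction. ∎

**The server rule.** Fix finitely supported distributions $\mu_k$. At each step, draw $\tilde f_n\sim\mu_{k_n}$ independently. If $U_n^\top U_n\succeq I$, use the head $\tilde f_n\circ U_n^{-1}$, so that $f_n=\tilde f_n$. Otherwise use the zero head.

The server can track $U_n$. It knows the starting matrix of each job. In the first case it recovers the inputs from the activations, and in the second case $G_n=0$.

Define

$$\tilde Z_n=\frac1B\sum_i\nabla_x\ell_{k_n}(\tilde f_n(x_i),y_i)\,x_i^\top,\qquad W_t=\sum_n\omega_{t,j(n)}\eta_n\operatorname{sym}\tilde Z_n.$$

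The matrices $\tilde Z_n$ are independent and do not depend on $u$. Each of their moments is bounded uniformly in $n$. The gradient $G_n$ is either $U_n^{-\top}\tilde Z_n$ or $0$, so $\|G_n\|_F\le\|\tilde Z_n\|_F$. Thus Assumptions 1–3 hold.

**Lemma 3.** *Let the schedule be regular and let $0<\chi<2\zeta$. There is an almost surely finite random variable $\Xi$, not depending on $u$, such that $U_n^\top U_n\succeq I$ for all $n$ on the event*

$$u^2\ge1+\Xi+\sup_{t\ge0}\Big(2\lambda_{\max}(W_t)+\Xi\sum_{r=1}^tr^{-\chi}\Big). \tag{10}$$

*Proof.* Each buffer contains $Q_cE$ steps. Markov's inequality for a high moment and the Borel–Cantelli lemma give an almost surely finite $\Xi_0$ such that $\|\tilde Z_n\|_F\le\Xi_0t^{\zeta-\chi/2}$ for all steps of $\mathcal J_t$. Over any job in $\mathcal J_t$, therefore,

$$\sum_n\eta_n\|\tilde Z_n\|_F\le e_t:=Ec_2\Xi_0t^{-\chi/2},$$

and the job moves $U$ by at most $e_t$.

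Let $d_t$ be the Frobenius diameter of the window $\{U^s:\max(0,t-\tau+1)\le s\le t\}$. Fix $t\ge1$ and let $t<r\le t+\tau$. By induction on $r$, the matrix $U^r$ is within $(r-t)e_t$ of a convex combination of this window that puts weight at least $\beta^{r-t}$ on $U^t$. Hence

$$d_{t+\tau}\le(1-\beta^\tau)d_t+2\tau e_t.$$

Also $d_t\le2\tau e_1$ for $t\le\tau$. Since $e_t$ decays polynomially, iterating gives $d_t\le Ce_t$, with $C$ depending only on $\beta,\tau,\chi$. The jobs of $\mathcal J_t$ start in the window at time $t-1$. So $\|\hat U_j-U^t\|_F\le d_{t-1}+2e_t\le C'e_t$. Put $\Xi=\max\{2e_1,(C'e_1)^2\}$. The subtracted sum in (9) is then at most $\Xi t^{-\chi}I$.

Suppose the zero head is not used in $\mathcal J_1,\dots,\mathcal J_t$, which is vacuous for $t=0$. Then $Z_n=\tilde Z_n$ in these buffers. By (6)–(9), for every $s\le t$,

$$S^s\succeq u^2I-2W_s-\Xi\sum_{r=1}^sr^{-\chi}I\succeq(1+\Xi)I,$$

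where the last step uses (10). A job of $\mathcal J_{t+1}$ starts from one of these models. By (8), its steps lower the Gram matrix by at most $2e_1I\preceq\Xi I$ in total. So the zero head is not used in $\mathcal J_{t+1}$ either, and induction completes the proof. ∎

**Completing the proof.** Take $\mu_k$ from Lemma 2 and $\chi=3\zeta/2$.

By (1), $\Gamma_s\ge\min_{j\in\mathcal J_s}\Gamma_{s_j}+Ec_1t^{-\zeta}$ for $1\le s\le t$. Bounded staleness then gives $\Gamma_t\ge Ec_1t^{1-\zeta}/\tau$. In particular, $\sum_{r\le t}r^{-\chi}=o(\Gamma_t)$.

Since $\pi^t\to\pi$, there is $\kappa>0$ such that, for large $t$,

$$\mathbb EW_t=\Gamma_t\sum_k\pi_k^t\,\mathbb E_{\mu_k}V_k\preceq-2\kappa\Gamma_tI.$$

The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\sum_iX_i|^{2m}\le C_m(\sum_i\|X_i\|_{L^{2m}}^2)^m$ for independent centered $X_i$. Apply it to each entry of $W_t-\mathbb EW_t$, using $\sum_n(\omega_{t,j(n)}\eta_n)^2\le c_2\Gamma_t$. This yields

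$$\Pr\big(\|W_t-\mathbb EW_t\|_{\rm op}>\kappa\Gamma_t\big)\le C\,\Gamma_t^{-m},$$

which is summable when $m(1-\zeta)>1$. So, almost surely, $W_t\preceq-\kappa\Gamma_tI$ for all large $t$, and the right side of (10) is finite.

Choose $u$ so that (10) has probability at least $1-\varepsilon$. Then $\mathbb ER(f_n)\le\mathbb E_{\mu_{k_n}}R+\varepsilon\log M$ for every $n$. Therefore

$$\limsup_t\bar R_t\le R_{\rm floor}(\pi)+\varepsilon(1+\log M).$$

Rescaling $\varepsilon$ proves the upper bound, and Theorem 1 gives the matching lower bound. ∎

### D. Proof of Theorem 3

If $V_\pi(f^*)\preceq0$, inserting $f^*$ in (3) gives $R_{\rm floor}=R^*$. This direction needs no condition on the data.

Otherwise, choose $\Lambda=zz^\top$ with $z^\top V_\pi(f^*)z>0$, and put $J_k(f)=\langle\Lambda,V_k(f)\rangle$. We verify two properties below:

- **(S1)** $J_k(f)\ge-C(1+R(f))$ on $\mathcal F$.
- **(S2)** If $R(f_i)\to R^*$, then $\liminf_iJ_k(f_i)\ge J_k(f^*)$.

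By (S1), $H_k(s\Lambda)$ is finite for small $s>0$. Let $f_{k,s}$ attain it to within $s^2$. Comparing with $f^*$ and using (S1) gives $(1-Cs)R(f_{k,s})\le R^*+O(s)$. Thus $R(f_{k,s})\to R^*$ as $s\to0$. By (S2),

$$H_k(s\Lambda)\ge R^*+sJ_k(f_{k,s})-s^2\ge R^*+sJ_k(f^*)-o(s).$$

Averaging over $k$ shows that $R_{\rm floor}>R^*$.

**Case 1.** Integration by parts gives

$$J_k(f)=\sum_y\int\ell_k(f(x),y)\,\psi_k(x,y)\,dx,\qquad\psi_k=-\operatorname{div}(q_k\Lambda x). \tag{11}$$

For a Gaussian density $\varphi=\mathcal N(m,\Sigma)$,

$$-\operatorname{div}(\varphi\Lambda x)=\big[(x-m)^\top\Sigma^{-1}\Lambda x-\operatorname{tr}\Lambda\big]\varphi. \tag{12}$$

For isotropic $\Sigma$ and $\Lambda\succeq0$, the bracket is bounded below. So $\psi_k\ge-Cq_k$. Moreover, $q_k\le p/\rho_k$, and $0\le\ell_k\le\ell+C$ wherever $q_k>0$. This proves (S1).

Now suppose $R(f_i)\to R^*$. The difference $R(f_i)-R^*$ is the expected Kullback–Leibler divergence between the posterior of $p$ and the softmax of $f_i$. So every subsequence has a further subsequence along which the softmax converges almost everywhere to this posterior, whose entries are positive. Along it, both $\ell$ and $\ell_k$ converge almost everywhere.

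Scheffé's lemma gives convergence of $\ell(f_i(x),y)$ in $L^1(p)$. The bounds above then give $L_k(f_i)\to L_k(f^*)$. Fatou's lemma, applied to the nonnegative integrand $\ell_k\cdot(\psi_k+Cq_k)$, proves (S2).

**Case 2.** Adding a common function to all scores changes neither $R$ nor $V_k$. We may therefore restrict to affine $f$ whose scores sum to zero.

On this finite-dimensional space, $R$ is strictly convex. It dominates $\mathbb E_p[\max_{y'}f_{y'}(x)-f_y(x)]$, which is continuous, positively homogeneous and positive for $f\ne0$. So $R(f)\ge c\|f\|$, where $\|f\|$ is the norm of the coefficients. Minimizing sequences thus converge to $f^*$. Since $J_k$ is continuous and $|J_k(f)|\le C\|f\|$, both properties follow. ∎

### E. Proof of Theorem 4

**(a)** The Bayes predictor is $f^*_y(x)=m_y^\top x-\|m_y\|^2/2$. Let $\hat p(x)$ be its softmax. Then

$$\nabla_x\ell(f^*(x),y)=\sum_{y'}\big(\hat p_{y'}(x)-\mathbf 1\{y'=y\}\big)m_{y'}.$$

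This vector lies in the span $\mathcal T$ of the differences of the means. It depends on $x$ only through the projection of $x$ onto $\mathcal T$.

By linear independence, there is $z$ with $z^\top m_y=1$ for all $y$. Then $z\perp\mathcal T$. Given $y$, the variable $z^\top x$ has mean $1$ and is independent of that projection. Writing $V=V_\pi(f^*)$, we obtain

$$z^\top Vz=0,\qquad Vz=\tfrac12\mathbb E_{q_\pi}\nabla_x\ell=\tfrac12\sum_y(TP_\pi-P_\pi)_y\,m_y,$$

where $T_{y'y}=\mathbb E[\hat p_{y'}(x)\mid y]$.

The matrix $T$ is column-stochastic with positive entries. It fixes the uniform distribution, because the mean posterior equals the prior. By the Perron–Frobenius theorem, it fixes no other distribution. Hence $Vz\ne0$. A negative semidefinite $V$ with $z^\top Vz=0$ would have $Vz=0$. So $V$ has a positive eigenvalue, and Theorem 3 applies.

**(b)** The Bayes predictor is $f^*=(\log\varphi_y)_y$. The softmax of $f^*+\log P_k$ is the posterior of $q_k$. So $\nabla_s\ell_k$ has conditional mean zero given $x$. Thus $V_k(f^*)=0$ for every $k$, and inserting $f^*$ in (3) gives $R_{\rm floor}=R^*$.

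**(c)** Let $y\in\{+1,-1\}$. Put $x_1=y+\xi_1$ and $x_2=yx_1+\xi_2$, with independent standard normal $\xi_1,\xi_2$. Both classes are nondegenerate Gaussians. Let $P_1(+1)=P_2(-1)=3/4$, and let $\phi_\pm$ be the densities of $\mathcal N(\pm1,1)$.

Consider the predictor whose score difference is $2x_1$. For a client with $P(+1)=a$, the derivative of the logit-adjusted loss in the score difference is

$$e=\frac{a\phi_+(x_1)}{\phi_a(x_1)}-\mathbf 1\{y=+1\},\qquad\phi_a=a\phi_++(1-a)\phi_-.$$

It has conditional mean zero given $x_1$, so $\mathbb Ee=\mathbb E[ex_1]=0$. Also

$$c(a):=\mathbb E[ex_2]=\mathbb E[e\,y\,x_1]=-2a(1-a)\int x_1\frac{\phi_+\phi_-}{\phi_a}\,dx_1.$$

Reflecting $x_1$ gives $c(1-a)=-c(a)$, so $c(1/2)=0$. The predictor is therefore stationary for the convex risk $R$, and it is $f^*$.

The product $\phi_+\phi_-$ is even, and $\phi_{3/4}(x_1)>\phi_{3/4}(-x_1)$ for $x_1>0$. Hence $c(3/4)>0$. Finally, $\nabla_x\ell_k=(2e,0)^\top$, so

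$$V_\pi(f^*)=(\pi_1-\pi_2)\,c(3/4)\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

This has a positive eigenvalue whenever $\pi_1\ne\pi_2$. Theorem 3 applies. ∎

### F. Proof of Theorem 5

Under $q_\pi$, the vector $\nabla_s\ell(f_\pi(x),y)$ has conditional mean zero given $x$. So $V_\pi(f_\pi)=0$, and inserting $f_\pi$ in (3) gives $R_{\rm floor}\le R(f_\pi)$.

For the lower bound, take $\Lambda=\epsilon D$. By (11),

$$R(f)+\langle\Lambda,V_k(f)\rangle=\sum_y\int\ell(f(x),y)\,r_k(x,y)\,dx,\qquad r_k=p-\epsilon\operatorname{div}(q_kDx).$$

**The function $r_k$ is a probability density.** Its total mass is one. The covariance $\Sigma$ of each component of $q_k$ tends to an isotropic matrix as $\epsilon\to0$. Since $D\succ0$, we have $\operatorname{sym}(\Sigma^{-1}D)\succeq cI$ for small $\epsilon$. By (12), $r_k\ge p-C\epsilon q_k\ge(\rho_k-C\epsilon)q_k\ge0$.

**Reduction to a divergence.** By Gibbs' inequality, $H_k(\Lambda)$ is at least the conditional entropy of the label under $r_k$. This entropy equals the risk of $f_\pi$ under $r_k$, minus the conditional Kullback–Leibler divergence of $r_k$ from $q_\pi$. That divergence is at most the joint one, which is at most $\chi^2(r_k\|q_\pi)$. Averaging over $k$ and using $V_\pi(f_\pi)=0$ gives

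$$R_{\rm floor}(\pi)\ge R(f_\pi)-\sum_k\pi_k\,\chi^2(r_k\|q_\pi). \tag{13}$$

**The divergence is $O(\epsilon^4)$.** We have $q_k(x,y)=q((I-\epsilon D_k)^{-1}x,y)/\det(I-\epsilon D_k)$. At $\epsilon=0$, it equals $q$ and has derivative $\operatorname{div}(qD_kx)$. So $r_k-q_\pi$ vanishes at $\epsilon=0$. Its derivative there is

$$\sum_i(\rho_i-\pi_i)\operatorname{div}(qD_ix)-\operatorname{div}(qDx)=0.$$

The log-ratio of each perturbed Gaussian component to the original one is a quadratic polynomial with coefficients $O(\epsilon)$. Differentiating in $x$ or $\epsilon$ adds only polynomial factors. So, for every $\iota>0$ and uniformly over small $\epsilon$,

$$|\partial_\epsilon^2(r_k-q_\pi)|\le Ce^{\iota\|x\|^2}q,\qquad q_\pi\ge C^{-1}e^{-\iota\|x\|^2}q.$$

Taylor's theorem gives $\chi^2(r_k\|q_\pi)\le C\epsilon^4\sum_y\int e^{3\iota\|x\|^2}q\,dx$. The integral is finite for small $\iota$. With (13), this proves the bound on the floor.

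**The size of the bias.** By Pinsker's inequality,

$$R(f_\pi)-R^*\ge\tfrac12\int p(x)\,\|p(\cdot\mid x)-q_\pi(\cdot\mid x)\|_1^2\,dx.$$

The derivative of $p-q_\pi$ at $\epsilon=0$ is $Dx\cdot\nabla q+q\operatorname{tr}D$. The trace term cancels in the posterior, so, pointwise,

$$\epsilon^{-1}\big(p(y\mid x)-q_\pi(y\mid x)\big)\to Dx\cdot\nabla_xq(y\mid x).$$

If this continuous limit vanished everywhere, the posterior would be constant along every curve $e^{-sD}x$. All these curves tend to the origin, so the posterior would be constant, contrary to our hypothesis. Fatou's lemma now gives $\liminf_{\epsilon\to0}\epsilon^{-2}(R(f_\pi)-R^*)>0$. ∎

### G. Proof of Theorem 6

The schedule is regular with $\tau=\beta=1$ and $\pi^t=\pi$. Theorem 4(a) gives $R_{\rm floor}>R^*$.

**(a)** Since $\|\nabla_s\ell\|\le\sqrt2$, we have $\|G_n\|_F\le\frac{\sqrt2\gamma}B\sum_i\|x_i\|$. Also $R(f_n)\le\log M+\xi$. So Assumption 3 holds. Apply Theorem 1 and use $R_{\rm refit}(U_n)\ge R(f_n)-\xi$.

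**(b)** Up to a common shift of the scores, $f_\pi=f^*+\log P_\pi$. This representative is $\gamma$-Lipschitz. So $f_\pi\circ U_n^{-1}$ is an admissible head whenever $U_n^\top U_n\succeq I$.

Apply Lemma 3 with every $\mu_k$ concentrated on $f_\pi$, and with $1<\chi<2\zeta$. Here $\omega_{t,j}=\alpha_j$ for every job aggregated by time $t$. So $W_t$ is a sum of independent contributions of the buffers $r\le t$. The $r$-th has mean $E\eta_0r^{-\zeta}V_\pi(f_\pi)=0$ and variance $O(r^{-2\zeta})$. Thus $W_t$ converges almost surely.

The series $\sum_rr^{-\chi}$ also converges, so the right side of (10) is almost surely finite. For large $u$, with probability at least $1-\varepsilon$, we therefore have $U_n^\top U_n\succeq I$ for all $n$. On this event, $f^*\circ U_n^{-1}$ is an admissible head, and $R_{\rm refit}(U_n)=R^*$. ∎

### H. Variants of the Lower Bound

**Convolutions.** For a convolutional first layer, arrange the kernel as a matrix $U$ with one column per input channel. Then $U^\top G_n$ is the minibatch average of $\sum_i\nabla_{x_i}\ell_k\,x_i^\top$, where $x_i$ is the channel vector at pixel $i$. Appendices A and B apply unchanged, with $\Lambda$ acting on the channels of each pixel. This allows all nonnegative multiples of the identity. So the lower bound of Theorem 5 also holds for convolutional networks when $D$ is such a multiple.

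**Order of the server's operations.** GAS may update the head on a minibatch just before answering it, which Assumption 2 excludes. Swapping these two operations restores the assumption. Without the swap, define $f_n$ using the old head, and let $G_n'$ be the gradient that this head would have returned, assumed square integrable. The same proof gives (5) with the additional term

$$-\sum_na_{t,n}\,\mathbb E\big[\|U_n\Lambda\|_F\,\|G_n-G_n'\|_F\big].$$

It vanishes in the limit if $U_n$ stays uniformly bounded and $\mathbb E\|G_n-G_n'\|_F\to0$.
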